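# LEARNING LANGUAGES EFFICIENTLY FROM LABELED EXAMPLES WITH MOSTLY WRONG TRACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Computational traces are a formal model of Chain-of-Thought (CoT) supervision. Peng, Saberi and Velegkas (2026) studied how much corruption of these traces a computationally unbounded learner can tolerate. We ask the same question for polynomial-time learners. Our learner receives labeled inputs, together with the configurations of a deterministic, always halting, $n$-state Turing machine with a fixed alphabet and number of tapes. An adversary overwrites configurations in every trace, subject to a bound on each window of $w$ consecutive steps, where $w$ is a known constant.

We show that the threshold is two thirds. If less than two thirds of every window is wrong, a deterministic polynomial-time learner makes at most $n^{O(w)}$ prediction mistakes over inputs of all lengths. This holds even though the true computation may be impossible to recover from the trace. If two thirds of a window may be wrong, no efficient learner exists even for finite automata, unless DNF formulas are efficiently learnable. The positive result follows from a general algorithm for traces that leave two candidates for the machine's configuration at each step, where the learner is not told what the candidates are.

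## 1 INTRODUCTION

A leading explanation for the value of chain-of-thought data is computational. Under cryptographic assumptions, even finite automata cannot be learned efficiently from inputs and answers (Kearns & Valiant, 1994). When the intermediate steps are supplied, all Turing machines can be (Malach, 2023; Joshi et al., 2025). The proof treats each step as a correct training example for a simple local rule. Real reasoning traces contain errors, so it matters how much of this advantage survives them.

Peng et al. (2026) studied adversarially corrupted traces in Gold's model of identification in the limit (Gold, 1967). They found that deterministic finite automata (DFAs) tolerate any constant error rate below one, deterministic pushdown automata (DPDAs) tolerate a vanishing rate, and Turing machines (TMs) tolerate boundedly many errors per trace. Their robust learners use the traces to bound the size of the target and then search all machines up to that size. They leave quantitative guarantees as an open problem.

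We determine when corrupted traces still permit *efficient* learning. Our model differs from theirs in three ways:

1. The learner sees rejected as well as accepted inputs.
2. The error bound holds in every window of $w$ steps.
3. Errors overwrite or erase entries without shifting them.

Each condition is needed for our positive result, the last two under a hardness assumption (Proposition 4.5). With both labels available, an unbounded learner makes $O(n\log n)$ mistakes without using traces at all (Littlestone, 1988). The question is therefore entirely about computation.

**Informal Theorem 1** (see Theorems 4.1 and 4.3). *Fix the window length $w$, the tape alphabet and the number of tapes. Consider labeled examples whose traces list the configurations of a deterministic $n$-state machine that always halts.*

- *If less than $2/3$ of each window is overwritten, a polynomial-time learner predicts the labels of any such TM with at most $n^{O(w)}$ mistakes.*
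- *If $2/3$ of each window may be overwritten, efficient learning is impossible even for DFAs, assuming that DNF formulas are hard to learn.*

For efficient learners in this model, DFAs, DPDAs and TMs thus have the same tolerance. The threshold also lies beyond one half, where decoding the trace stops being possible. Between one half and two thirds, a false computation can match more of every trace than the true one. Our learner predicts the answer without determining which computation is real.

The number $2/3$ arises because at most two disjoint runs can each agree with more than a third of a window. Our main technical result says that this remaining ambiguity is tractable. It also applies to traces that never name a state.

**Informal Theorem 2** (see Theorem 4.4). *Suppose that, on labeled inputs, an adversary describes each step of a DFA by a word from a vocabulary whose meaning is unknown to the learner. If each word fits at most two states, the DFA's language is learnable in polynomial time with polynomially many mistakes. With three states per word, the problem is at least as hard as learning DNF formulas.*

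### 1.1 RELATED WORK

**Identification with Traces.** The closest work is Peng et al. (2026). Charikar et al. (2026) design small-alphabet annotations that make every countable collection identifiable, including under a bounded number of corruptions per trace. Their guarantees are primarily information-theoretic. Papazov & Flammarion (2025) study learning computable functions in the limit with side information such as running times.

**Theory of CoT.** Beyond the results above, Doron-Arad et al. (2026) give mistake bounds for online learning from correct chains of thought. Joshi et al. (2026) show that correct traces from several different generators can make learning hard. In our setting there is one machine, and most entries of every trace may be false.

**Bounded-Width Branching Programs.** Width-two branching programs with two sinks are efficiently learnable, and width-three programs are as hard to learn as DNF formulas (Ergün et al., 1995; Bshouty et al., 1996). Our hardness result adapts that simulation of DNF formulas. Our algorithm borrows the observation that a map between two-element sets is either a bijection or a constant. It also uses the linear-span method for learning parities (Helmbold et al., 1992). In a width-two program, however, each layer has one fixed pair of states. Here the machine has unbounded width, the adversary chooses the pairs anew for each example, and the pairs are unavailable at prediction time. Overcoming this is the main contribution.

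## 2 MODEL

Fix a tape alphabet and a number of two-way infinite tapes. Hidden constants may depend on both. A *machine* is a deterministic TM with states in $[n]$ and start state $1$. Based on its state and the scanned symbols, it either moves or halts with a *verdict* in $\{0,1\}$. All machines halt on every input, and $M(x)$ denotes the verdict on $x$.

A *configuration* consists of the state, the head positions and the tape contents. The *trace* of $M$ on $x$ is its sequence of configurations $(u_0,\dots,u_T)$. DFAs are special cases, as are halting DPDAs that push or pop at most one symbol per step. For a DFA, the trace amounts to the sequence of states.

**Definition 1** (Reliable traces). *An **example** is a triple $(x,M(x),(\tilde u_0,\dots,\tilde u_T))$, where each $\tilde u_i$ is an erasure mark or a configuration with state in $[n]$. It is **$(w,k)$-reliable** if every $w$ consecutive indices include at least $k$ with $\tilde u_i=u_i$.*

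**Definition 2** (Efficient learning). *A learner is a deterministic algorithm that is given $n$, holds a program called its hypothesis, and may update it after each example. It is **efficient** for a class of examples if there is a polynomial $p$ such that, for every machine with at most $n$ states and every sequence of its examples from the class:*

- *each update takes time polynomial in $n$ and the size of the example;*
- *on all but at most $p(n)$ examples, the hypothesis held beforehand computes $M(x)$ from $x$ alone within $p(n+|x|+T)$ steps.*

*The exceptional examples are the learner's **mistakes**.*

The adversary may choose inputs and corruptions adaptively. The hypothesis need not be an $n$-state machine.

**Example 1.** Let a DFA have states $(i,b)$, where $i$ is the position and $b$ is the running parity of the bits at a secret set of positions, all multiples of $10$. Display $(i,\ i \bmod 2)$ at time $i$. This trace is $(10,4)$-reliable, so our positive result covers it. Yet it is independent of the secret and says nothing about $b$.

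Only the hardness results use the following assumption.

**Assumption 1** (Hardness of DNF). *DNF formulas with $d$ variables and $d$ terms are not PAC learnable in polynomial time, even improperly.*

### 2.1 USEFUL FACTS

**Fact 2.1** (Daniely & Vardi, 2021). *Suppose that for every $s>1$, Goldreich's generator with some constant-arity predicate, a random hypergraph and stretch $d\mapsto d^s$ admits no polynomial-time distinguisher with advantage above $1/3$. Then Assumption 1 holds.*

**Fact 2.2** (Littlestone, 1989). *A class with a polynomial-time online learner that makes polynomially many mistakes is PAC learnable in polynomial time.*

## 3 LEARNING WITH TWO CANDIDATES PER STEP

We first isolate the properties of corrupted traces that the algorithm uses. In Section 4, a clue will be a group of mutually close entries in one block of the trace, and $\Delta$ will run the machine for $w$ steps.

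**Definition 3** (Two-candidate system). *A two-candidate system consists of a set $X$ containing the verdicts $0$ and $1$, a map $\Delta:X\to X$ fixing both verdicts, and a set of **clues**. Each clue $h$ has an ordered set of candidates $B(h)\subseteq X$. The learner knows neither $\Delta$ nor $B$.*

*Some clues are visibly marked **thin**. Two known thin **verdict clues** have candidate sets $\{0\}$ and $\{1\}$, and no other clue has a verdict as a candidate. A **report** $o$ is a set consisting of one clue, or of two thin non-verdict clues. We put $B(o)=\bigcup_{h\in o}B(h)$, ordered using a fixed order on clues. For a parameter $K$, we require:*

- **(A1)** *$|B(h)|\le2$ for every clue, and $|B(h)|\le1$ for thin clues. Hence $|B(o)|\le 2$.*
- **(A2)** *Given $h$, the learner can list a set $N(h)\ni h$ of at most $K$ clues. It contains every $h'$ such that $B(h')$ meets $B(h)\cup\Delta(B(h))$.*
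- **(A3)** *The learner can compute a **type** $\mathrm{tp}(\cdot)\in[K]$ for each tuple of at most four reports. The type determines the sizes of their candidate sets, and all relations $u=v$ and $\Delta(u)=v$ among their candidates, where candidates are identified by position.*

The learner is not told which relations a type stands for. For a set $S$ of clues, write $N(S)=\bigcup_{h\in S}N(h)$. A report is *thin* if it consists of one thin clue.

An *episode* is a sequence of reports $o_0,\dots,o_m$ for which there are $q_t=\Delta^t(q_0)$ with $q_t\in B(o_t)$. We require that $o_0$ is thin, that $o_{t+1}\subseteq N(o_t)$, and that $o_m$, with $m\ge1$, is the only verdict report in the sequence. The learner must predict $q_m$ from $o_0$, and then sees the episode.

**Theorem 3.1.** *There is a deterministic learner with the following guarantee in every two-candidate system. Its predictor works in rounds, and round $t$ takes $\mathrm{poly}(K,t)$ operations. On any sequence of episodes, the predictor outputs $q_m$ within $m$ rounds on all but $O(K^3)$ of them. The learner updates only after these failures, using $\mathrm{poly}(K,m)$ operations.*

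**Notation.** A *step* is a pair of reports $\sigma=(o,o')$, with *source* $o$ and *target* $o'$. It *carries* $v$ if $v\in B(o)$ and $\Delta(v)\in B(o')$. It is *bijective* if $\Delta(B(o))=B(o')$ and this set has two elements. For any other step,
$$|\Delta(B(o))\cap B(o')|\le1. \tag{1}$$

**Overview of technique.** The predictor moves forward in time and keeps a family of steps that the adversary might display. It compares them in pairs until all survivors carry a common element. The resulting transitions form a *broken run*: a sequence that follows $\Delta$ but may switch from one candidate of a report to the other.

Each comparison is a binary question about the true run, and a *judge* answers it by working backward. At each time, either the judge can already answer, or it knows that a switch at that time would flip the answer. In the second case the answer depends linearly, over $\mathbb F_2$, on unknown bits attached to types. Each wrong answer then enlarges a stored subspace or a stored finite set.

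There may be exponentially many reports, because a false candidate can have arbitrary tape contents. We handle this by capping all searches. Exceeding a cap proves that a search has left the deterministic dynamics, and this is itself usable information.

### 3.1 JUDGES

A *query* consists of sets of reports $H_0=\{o_0\},H_1,\dots,H_\tau$ and a step $\rho$. It is *valid* for an episode with $m\ge\tau$ if there are $a_t,b_t\in X$, for $0\le t\le\tau$, such that:

- **(V1)** $a_{t+1}=\Delta(b_t)$ for $t<\tau$;
- **(V2)** $a_t,b_t\in B(o)$ for every $o\in H_t$;
- **(V3)** some report in $H_t$ is a subset of $o_t$.

The correct answer is $1$ if $\rho$ carries $q_\tau$, and $0$ otherwise. The elements $a_t,b_t$ form the broken run and appear only in the analysis.

**Algorithm.** A judge stores a set $W\subseteq[K]\times\{0,1\}$, initially empty. For each type $\kappa$ it also stores a subspace $A[\kappa]\subseteq\mathbb F_2^{2K+2}$, initially zero. Let $\chi_\kappa,\chi'_\kappa$, for $\kappa\in[K]$, be the standard basis of $\mathbb F_2^{2K}$.

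The judge processes $t=\tau,\tau-1,\dots,0$. On reaching $t$, it has chosen a pair of reports $R_i$ and a vector $\varphi_i\in\mathbb F_2^{2K}$ for each $t<i\le\tau$. Call a step $\sigma$ *$y$-approved at $i$* if
$$(\varphi_i,1,y)\in A[\mathrm{tp}(\sigma,R_i)].$$
To test whether a report $o$ *supports $y$ at $t$*, set $S_t=\{o\}$ and compute, for $i=t+1,\dots,\tau$,
$$S_i=\{o'' : \text{for some } o'\in S_{i-1},\ o''\subseteq N(o') \text{ and } (o',o'') \text{ is } y\text{-approved at } i\}.$$
The test succeeds as soon as some $|S_i|>4K^2$. If this never happens, it succeeds exactly when some $o'\in S_\tau$ has $(\mathrm{tp}(o',\rho),y)\in W$.

At time $t$, the judge follows the first rule that applies.

1. If $t\ge1$ and $H_t$ contains a thin report $o$, set $R_t=(o,o)$.
2. If $t\ge1$ and there are $o,o'\in H_t$ supporting $0$ and $1$ respectively, set $R_t=(o,o')$.
3. Stop. Answer $1$ if some report in $H_t$ supports $1$, and answer $0$ otherwise.

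After rule 1 or 2, it sets
$$\varphi_\tau=\chi'_{\mathrm{tp}(R_\tau,\rho)}\quad\text{if }t=\tau,\qquad \varphi_t=\varphi_{t+1}+\chi_{\mathrm{tp}(R_t,R_{t+1})}\quad\text{if }t<\tau.$$

Suppose the judge stopped at time $s$. To *correct* it to the answer $y$, given the episode, add $(\mathrm{tp}(o_\tau,\rho),y)$ to $W$. Then, for each $s<i\le\tau$, add $(\varphi_i,1,y)$ to the generators of $A[\mathrm{tp}(o_{i-1},o_i,R_i)]$.

**Lemma 3.2.** *Suppose a judge is corrected only after wrong answers to valid queries, and always to the correct answer. Then it is corrected at most $\mu:=2K^2+4K$ times.*

The proof is in Appendix A.1.

### 3.2 THE PREDICTOR

**Algorithm.** The learner stores a set $\mathcal V$ of *verified* types and, for each type $e$, a table $\mathcal T_e\subseteq[K]$. These start empty. It also keeps a separate judge for each type. A judge is *active* until it has been corrected $\mu+1$ times.

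Set $O_0=H_0=\{o_0\}$. Round $t=0,1,\dots$ proceeds as follows.

1. **Core.** Take the first report $o\in O_t$ and put $C_t=N(o)$.

2. **Trackers.** For every type $e$, time $1\le s\le t$ and thin clue $h\in N(C_{s-1})$, set $Z_s=\{h\}$ and
$$Z_{i+1}=\{h''\text{ thin}:\text{for some }h'\in Z_i,\ h''\in N(h')\text{ and }\mathrm{tp}(\{h'\},\{h''\})\in\mathcal T_e\}$$
for $s\le i<t$. Abandon the tracker $(e,s,h)$ if some $|Z_i|>K$. Let $P_t$ be the union of $C_t$ and the sets $Z_t$ of all remaining trackers.

3. **Contenders.** A report is *anchored* if it contains $o\cap C_t$ for some $o\in O_t$. A step is *primary* if its source is a subset of $P_t$. A *contender* is a step $(o,o')$ such that $o$ is anchored, $o\subseteq N(P_t)$, $o'\subseteq N(o)$, and:
   - $\mathrm{tp}(o,o')\in\mathcal V$, if the step is primary;
   - $\mathrm{tp}(o\cap C_t,o')\in\mathcal V$, otherwise.

4. **Comparisons.** For each primary contender $\sigma$ and each contender $\sigma'\ne\sigma$, consult the judge of type $\mathrm{tp}(\sigma,\sigma')$ if it is active. The query is $(H_0,\dots,H_{t-1},O_t;\ \sigma)$. The answer $1$ eliminates $\sigma'$, and the answer $0$ eliminates $\sigma$.

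5. **Advance.** Let $O_{t+1}$ be the set of targets of the surviving contenders. If $t\ge1$, let $H_t$ be the set of their sources. If $O_{t+1}$ contains a verdict report, output its verdict.

If an instruction is undefined, for example because $O_t$ is empty, the predictor outputs $0$. The analysis shows that this can happen only after an earlier round has gone wrong.

**Lemma 3.3.** *There is an update rule, using $\mathrm{poly}(K,m)$ operations, that does one of the following after every failure: it enlarges $\mathcal V$, it enlarges some $\mathcal T_e$, or it corrects an active judge.*

The rule and its analysis are in Appendix A.2.

*Proof of Theorem 3.1.* By Lemma 3.3, there are at most $K+K^2+K(\mu+1)=O(K^3)$ failures. For the running time, $|C_s|\le2K$ for all $s$. So round $t$ has at most $2K^3t$ trackers, and $|P_t|\le 2K+2K^4t$. Hence there are $\mathrm{poly}(K,t)$ contenders, and the same bound holds for $|H_t|$ and $|O_{t+1}|$. A judge performs two capped searches per report in its query and calls no other judge. $\square$

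## 4 THE TWO-THIRDS THRESHOLD

### 4.1 TURING MACHINES

**Theorem 4.1.** *Fix integers $w\ge k>w/3$. There is an efficient learner for $(w,k)$-reliable examples of machines. It makes at most $n^{O(w)}2^{O(w^3)}$ mistakes.*

**Notation.** Let $X$ consist of all configurations and the two verdicts. Let $\delta:X\to X$ perform one step of $M$, sending halting configurations to their verdicts and fixing the verdicts. Put $\Delta=\delta^w$.

Two configurations are *adjacent* if, on each tape, their heads are at most one cell apart and their contents differ only under those heads. Their states may be arbitrary. Let $\mathrm{dist}$ be the resulting graph distance. A move of $M$ covers distance at most one. A ball of radius $r$ contains at most $n2^{O(r)}$ configurations with states in $[n]$, and these can be listed without knowing $M$.

**Clues.** An *ordinary clue* is a partial map $h$ from $[w]$ to configurations with states in $[n]$. It must have more than $w/3$ entries, with pairwise distances at most $2w^2$. Entry $i$ *votes for* $\delta^{w-i}(h(i))$. The set $B(h)$ consists of the non-verdicts receiving more than $w/3$ votes, ordered by their first voters. The clue is thin if it has at most $2w/3$ entries.

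We add the verdict clues and, for each input $x$, a thin *start clue*. Its only entry and only candidate is the initial configuration on $x$.

**Lemma 4.2.** *These clues form a two-candidate system with $K=n^{O(w)}2^{O(w^3)}$. If $k>w/3$, every $(w,k)$-reliable example can be converted in polynomial time into an episode with $m=\lfloor T/w\rfloor+1$. The episode begins with the start clue of $x$ and ends with the verdict $M(x)$.*

The proof is in Appendix B.1.

*Proof of Theorem 4.1.* Apply Theorem 3.1 to the system of Lemma 4.2. With the neighborhoods defined in Appendix B.1, every configuration handled in round $t$ is within distance $O((t+1)w^2)$ of the initial one. Each operation on clues therefore takes polynomial time. $\square$

**Corollary** (Identification in the limit). *Fix $w\ge k>w/3$, and suppose every string eventually appears in a sequence of $(w,k)$-reliable examples of an $n$-state machine $M$. A learner that is not told $n$ converges to a program deciding $L(M)$ after $\mathrm{poly}(n)$ changes of hypothesis. Each hypothesis is consistent with the data so far and is computed in time polynomial in $n$ and the size of that data.*

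*Proof.* Lemma 4.2 uses $n$ only to bound the states *displayed* in traces. Run the learner with the largest state displayed so far, and restart it whenever that number grows. There are at most $n$ restarts. After each example, feed the learner stored examples on which it fails, until none remain. Theorem 4.1 bounds the total number of updates. The final hypothesis is consistent with every string. $\square$

### 4.2 HARDNESS FOR FINITE AUTOMATA

**Theorem 4.3.** *Under Assumption 1, if $k\le w/3$, there is no efficient learner for $(w,k)$-reliable examples, even for DFAs over $\{0,1\}$.*

*Proof.* Let $\psi$ be a DNF formula with $d$ variables and $d$ terms. Encode $z\in\{0,1\}^d$ as
$$E(z)=(z_1z_1z_1\ \cdots\ z_dz_dz_d\ 000)^d,$$
a string of length $\ell=3d(d+1)$. The DFA has states $(i,j)$, where $0\le i\le\ell$ counts the symbols read and $j\in\{0,1,2\}$ is a register, together with a sink for longer inputs. It starts at $(0,0)$ and accepts at $(\ell,2)$.

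The $c$-th repetition evaluates the $c$-th term. On the first symbol of a variable's triple, register value $0$ changes to $1$ if that symbol falsifies the term. In the closing triple, the first symbol changes $0$ to $2$, and the second changes $1$ to $0$. There are no other changes. The DFA has $O(d^2)$ states and accepts $E(z)$ exactly when $\psi(z)=1$.

The register can leave the value $j$ only from a state $(i,j)$ with $i\equiv j\pmod3$. Display $(i,\ i\bmod3)$ at time $i$. If the display is wrong at times $i$ and $i+1$, the register is constant from $i$ to $i+2$, so the display is right at time $i+2$. The trace is therefore $(w,\lfloor w/3\rfloor)$-reliable.

This trace does not depend on $\psi$. An efficient learner would thus give a polynomial-time online learner for DNF formulas with polynomially many mistakes. By Fact 2.2, this contradicts Assumption 1. $\square$

The two theorems meet at every window length: $\lfloor w/3\rfloor+1$ correct entries per window suffice, and under Assumption 1, $\lfloor w/3\rfloor$ do not.

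### 4.3 TRACES IN AN UNKNOWN VOCABULARY

Let $\Lambda$ be a finite vocabulary, and let an unknown map $\beta$ assign to each word a set of states of a DFA over $\Sigma$. An example now consists of $x$, its label, and words $\lambda_1,\dots,\lambda_{|x|}$ such that the state after $i$ symbols lies in $\beta(\lambda_i)$. The sets $\beta(\lambda)$ may overlap arbitrarily, and the adversary chooses the words.

**Theorem 4.4.** *If $|\beta(\lambda)|\le2$ for all $\lambda$, there is a learner with $\mathrm{poly}(|\Lambda|,|\Sigma|)$ mistakes and time $\mathrm{poly}(|\Lambda|,|\Sigma|,|x|)$ per example. Under Assumption 1, no such learner exists if three states per word are allowed.*

*Proof.* Use configurations $(x,i,q)$, with $\Delta$ reading one symbol or giving the verdict at the end. Use clues $(x,i,\lambda)$ with candidates $\{(x,i,q):q\in\beta(\lambda)\}$, together with thin start clues at position $0$ and the verdict clues. The neighborhood of a non-verdict clue consists of the verdict clues and all clues for the same input at the same or the next position. A verdict clue is its own neighborhood.

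The type records the shape of the tuple and, for each clue, its kind, its word and the next input symbol (or the end of the input). It also records which clues belong to the same input at equal or consecutive positions. Then (A1)–(A3) hold with $K=\mathrm{poly}(|\Lambda|,|\Sigma|)$, and Theorem 3.1 applies.

For hardness, take the DFA of Theorem 4.3 and let the word at time $i$ be $i$. $\square$

### 4.4 THE ROLE OF THE THREE CONDITIONS

**Proposition 4.5.** *The following hold for DFAs.*

1. *(Positive examples only.) Any learner that identifies $n$-state DFAs in the limit from $(2,1)$-reliable positive examples can be forced to change its hypothesis $2^{\Omega(n)}$ times.*
2. *(No window condition.) Under Assumption 1, there is no efficient learner for examples whose traces have at most $\sqrt{|x|}$ wrong entries.*
3. *(Insertions and deletions.) Fix any $L\ge8$ and a six-letter alphabet, and let traces list states only. Suppose the true and displayed traces can be cut into corresponding pieces at edit distance at most $4$, with each displayed piece of length at least $L$. Under Assumption 1, there is no efficient learner for such examples.*

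The proof is in Appendix B.2.

## 5 CONCLUSION AND FUTURE WORK

The computational advantage of traces does not require most steps to be correct, and it does not require the true computation to be recoverable. With labeled examples and a fixed window length, it suffices that more than a third of every window is correct. This is optimal if DNF formulas are hard to learn.

Our exponent grows with $w$, and we do not know whether time and mistakes of the form $f(w)\cdot\mathrm{poly}$ are possible up to the threshold. It would also be interesting to extend Theorem 3.1 from transition tables to parametric next-step rules, and to machines that use randomness.

## A OMITTED PROOFS FROM SECTION 3

### A.1 PROOF OF LEMMA 3.2

Arithmetic on bits is over $\mathbb F_2$, and $[\cdot]$ denotes an indicator. For a pair of reports $R=(o,o')$, let $J(R)=B(o)\cap B(o')$. When this set is nonempty, let $j(R)$ be its first element in the order of $B(o)$.

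**A hidden vector.** Define $\theta\in\mathbb F_2^{2K}$ by
$$\langle\theta,\chi'_{\mathrm{tp}(R,\rho)}\rangle=[\rho\text{ carries }j(R)],\qquad
\langle\theta,\chi_{\mathrm{tp}(R,R')}\rangle=[v\ne j(R)]+[\Delta(v)\ne j(R')].$$
Here $v$ is the first element of $J(R)$ with $\Delta(v)\in J(R')$. Coordinates left undefined are $0$. By (A3), the right-hand sides depend only on the types. So $\theta$ is well defined and is the same for all queries.

**Invariants.** We show that the judge's memory always satisfies the following.

- **(I1)** If $(\mathrm{tp}(o,\rho),y)\in W$, then some $v\in B(o)$ has $[\rho\text{ carries }v]=y$.
- **(I2)** If $\sigma=(o,o')$ is not bijective and $A[\mathrm{tp}(\sigma,R)]\ne0$, then $\Delta(B(o))\cap B(o')=\{v\}$ for some $v\in J(R)$. Moreover, every $(\varphi,c,y)$ in this subspace satisfies $y=\langle\theta,\varphi\rangle+c\,[v\ne j(R)]$.

Both hold initially. By (A3), each holds for all tuples of a type once it holds for one of them.

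Fix a valid query and assume the invariants. Define
$$V_t(v)=[\rho\text{ carries }\Delta^{\tau-t}(v)].$$
The correct answer equals $V_t(q_t)$ for every $t\le\tau$.

**Claim A.1.** *At every time $t$ reached by the judge:*

*(a) if a report $o$ supports $y$ at $t$, then $V_t(v)=y$ for some $v\in B(o)$;*

*(b) if $R_t$ is chosen, then $V_t(v)=\langle\theta,\varphi_t\rangle+[v\ne j(R_t)]$ for all $v\in J(R_t)$.*

*Proof.* We use downward induction on $t$.

(a) First suppose the search from $o$ uses a non-bijective step. Take one, $(o',o'')$, at the earliest possible level $i$. All steps at earlier levels are bijective, so $B(o')=\Delta^{i-1-t}(B(o))$. By (I2) and the approval condition, the unique $v\in\Delta(B(o'))\cap B(o'')$ lies in $J(R_i)$ and satisfies
$$y=\langle\theta,\varphi_i\rangle+[v\ne j(R_i)].$$
By (b) at time $i$, this says $V_i(v)=y$. Since $v\in\Delta^{i-t}(B(o))$, (a) follows.

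Now suppose all steps used are bijective. For $i>t$, all reports in $S_i$ then have the same two-element candidate set $\Delta^{i-t}(B(o))$. By (A1), every clue of such a report has a candidate in this set. By (A2), all these clues lie in $N(o^*)$ for any fixed $o^*\in S_i$. As $|N(o^*)|\le2K$, we get $|S_i|\le4K^2$. The test must therefore have succeeded through $W$, and (I1) gives the required element.

(b) By (V2), $a_t,b_t\in J(R_t)$. If $|J(R_t)|=2$, then $R_t$ was chosen by rule 2 and both of its reports have candidate set $J(R_t)$. By (a), $V_t$ takes both values on this set. So, whether $J(R_t)$ has one element or two, the quantity
$$\gamma_t=V_t(v)+[v\ne j(R_t)]$$
does not depend on $v\in J(R_t)$.

For $t=\tau$, the definition of $\theta$ gives $\gamma_\tau=\langle\theta,\varphi_\tau\rangle$. For $t<\tau$, some $v\in J(R_t)$ has $\Delta(v)\in J(R_{t+1})$, because $b_t$ does by (V1). Take the first such $v$. From $V_t(v)=V_{t+1}(\Delta(v))$ we obtain
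$$\gamma_t=\gamma_{t+1}+[v\ne j(R_t)]+[\Delta(v)\ne j(R_{t+1})]=\langle\theta,\varphi_t\rangle.\qquad\square$$

**Corrections preserve the invariants.** Let $y$ be the correct answer. The new element of $W$ satisfies (I1), with witness $q_\tau$.

Consider a vector added for a non-bijective step $(o_{i-1},o_i)$. By (V2) and (V3), $b_{i-1}\in B(o_{i-1})$ and $a_i\in B(o_i)$. Thus $\Delta(B(o_{i-1}))\cap B(o_i)$ contains both $a_i$ and $q_i$. By (1), $q_i=a_i\in J(R_i)$. Claim A.1(b) now gives
$$y=V_i(q_i)=\langle\theta,\varphi_i\rangle+[q_i\ne j(R_i)].$$
This is the equation in (I2) for the new generator. The equation is linear, so it holds on the span.

**Corrections make progress.** Suppose the judge stopped at $s$ and answered wrongly. Either $s=0$ or $H_s$ contains no thin report. A report properly contained in another is thin, so (V3) gives $o_s\in H_s$ in both cases.

The reports in $H_s$ do not support both answers. For $s\ge1$, this holds because rule 2 did not apply. For $s=0$, it follows from Claim A.1(a) and $|B(o_0)|=1$. So $o_s$ does not support $y$, since otherwise the judge would have answered $y$.

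If the correction changed nothing, every step $(o_{i-1},o_i)$ with $s<i\le\tau$ would already be $y$-approved, and $(\mathrm{tp}(o_\tau,\rho),y)$ would already lie in $W$. The search from $o_s$ would then exceed its cap or reach $o_\tau$, and in both cases it would succeed. This is a contradiction.

Each correction therefore increases $|W|+\sum_\kappa\dim A[\kappa]$, which is at most $2K+K(2K+2)=\mu$. $\square$

### A.2 PROOF OF LEMMA 3.3

Call the type of a step *empty* if steps of that type carry nothing. Call $\mathrm{tp}(\sigma,\sigma')$ *decisive* if the source of $\sigma$ has two candidates and no element is carried by both steps. These notions are well defined by (A3). The update rule will maintain three invariants, all of which hold initially.

- **(M1)** No verified type is empty.
- **(M2)** If $e$ is empty, then every step whose type lies in $\mathcal T_e$ carries an element.
- **(M3)** Judges of decisive types are corrected only as in Lemma 3.2. In particular, they remain active.

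**Good rounds.** Fix an episode. For $t<m$, define
$$\hat\sigma_t=\begin{cases}(o_t,\ o_{t+1})&\text{if }o_t\subseteq N(P_t),\\[2pt] \big(o_t\cap C_t,\ \ o_{t+1}\cap N(o_t\cap C_t)\big)&\text{otherwise.}\end{cases}$$
In the second case we call $\hat\sigma_t$ *trimmed*. Round $t$ is *good* if:

- **(G1)** $o_t\subseteq P_t$ or $\mathrm{tp}(o_t\cap C_t,o_{t+1})\in\mathcal V$;
- **(G2)** $\hat\sigma_t$ is a contender;
- **(G3)** $\hat\sigma_t$ survives the comparisons.

The learner can check these conditions once it has the episode.

**Claim A.2.** *Suppose rounds $0,\dots,t-1$ are good. Then there are $a_0,\dots,a_t$ and $b_0,\dots,b_{t-1}$ such that:*

*(a) for each $i\le t$, every report in $O_i$ has $a_i$ as a candidate, and some report in $O_i$ is a subset of $o_i$;*

*(b) every query $(H_0,\dots,H_{t-1},O_t;\rho)$ is valid, with these elements and $b_t=a_t$ as witnesses.*

We first record two consequences of (a) at a time $i$. By (A2), $C_i$ contains every clue having $a_i$ as a candidate. Hence every anchored report has $a_i$ as a candidate, and both $o_i$ and $o_i\cap C_i$ are anchored reports. Also, for any report $o$,
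$$a_i\in B(o),\ \ o\not\subseteq C_i\quad\Longrightarrow\quad o=\{h,\bar h\}\ \text{ with }\ o\cap C_i=\{h\}\ \text{ and }\ B(h)=\{a_i\}.\tag{2}$$

*Proof of Claim A.2.* For $t=0$, take $a_0=q_0$. Assume the claim for $t$, and let round $t$ be good. Every contender has $a_t$ as a candidate of its source. By (M1), each primary contender carries some element. By (M1) and (2), every other contender carries $a_t$.

We show that all survivors carry a common element $b_t$. If they all carry $a_t$, take $b_t=a_t$. Otherwise some survivor $\sigma$ does not carry $a_t$. Then $\sigma$ is primary, its source has two candidates $a_t$ and $u$, and it carries only $u$. If another survivor $\sigma'$ did not carry $u$, then $\mathrm{tp}(\sigma,\sigma')$ would be decisive. Its judge is active by (M3) and would have eliminated one of the two steps. So we may take $b_t=u$.

Put $a_{t+1}=\Delta(b_t)$. Every surviving source has $a_t$ and $b_t$ as candidates, and every surviving target has $a_{t+1}$. The survivor $\hat\sigma_t$ has its source inside $o_t$ and its target inside $o_{t+1}$. When $t=0$ its source is $o_0$, so (V2) also holds for $H_0$. This proves the claim for $t+1$. $\square$

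Suppose rounds $0,\dots,t$ are good and round $t$ outputs $y$. Then $y=a_{t+1}\in B(o_{t+1})$, so $t+1=m$ and $y=q_m$. If all of the rounds $0,\dots,m-1$ are good, then $o_m\in O_m$, so an output is produced.

After a failure there is therefore a first round $t<m$ that is not good. The predictor executed this round, and Claim A.2 applies to it. The update depends on the first condition that fails.

**Case 1: (G1) fails.** By (2), $o_t=\{h_t,\bar h_t\}$ with $h_t\in C_t$ and $\bar h_t\notin P_t$. The type $e=\mathrm{tp}(\{h_t\},o_{t+1})$ is not verified.

We follow $\bar h_t$ backward. Suppose $\bar h_i\in o_i\setminus C_i$ has been chosen. Then $i\ge1$, because $o_0\subseteq C_0$. By (2), $o_i=\{h_i,\bar h_i\}$ with $h_i\in C_i$, and both clues are thin. If $\bar h_i\in N(C_{i-1})$, stop and set $s=i$. Otherwise, since $o_i\subseteq N(o_{i-1})$, there is $\bar h_{i-1}\in o_{i-1}\setminus C_{i-1}$ with $\bar h_i\in N(\bar h_{i-1})$, and we continue. By construction, $(e,s,\bar h_s)$ is one of the trackers of round $t$.

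*If this tracker was abandoned, add $e$ to $\mathcal V$.* To check (M1), suppose $e$ were empty. By (M2) and thinness, for each $i>s$ all clues in $Z_i$ would have the same one-element candidate set $\Delta^{i-s}(B(\bar h_s))$. By (A2), $|Z_i|\le K$, so the tracker would not have been abandoned.

*Otherwise, add the types $\mathrm{tp}(\{\bar h_{i-1}\},\{\bar h_i\})$, for $s<i\le t$, to $\mathcal T_e$.* At least one type is new, since otherwise $\bar h_t\in Z_t\subseteq P_t$.

To check (M2), suppose $e$ is empty. Then $q_t\notin B(h_t)$, so $q_t\in B(\bar h_t)$. Now let $i>s$ and $q_i\in B(\bar h_i)$. If $q_{i-1}\in B(h_{i-1})$, then (A2) gives $\bar h_i\in N(h_{i-1})\subseteq N(C_{i-1})$, contrary to the choice of $s$. So $q_{i-1}\in B(\bar h_{i-1})$. By downward induction, each step $(\{\bar h_{i-1}\},\{\bar h_i\})$ carries $q_{i-1}$.

In the remaining cases (G1) holds. If $\hat\sigma_t$ is untrimmed, it carries $q_t$. If it is trimmed, then (G1), (M1) and (2) give $\Delta(a_t)\in B(o_{t+1})$. By (A2), a clue with this candidate survives the trimming. So a trimmed $\hat\sigma_t$ is a well-defined step that carries $a_t$.

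**Case 2: (G1) holds and (G2) fails.** The source of $\hat\sigma_t$ is anchored and lies in $N(P_t)$, and its target lies in the neighborhood of its source. So only the verification condition can fail. If $\hat\sigma_t$ were not primary, it would be untrimmed, and (G1) would supply that condition. Hence it is primary and its type is not verified.

*Add $\mathrm{tp}(\hat\sigma_t)$ to $\mathcal V$.* This preserves (M1), because $\hat\sigma_t$ carries an element.

**Case 3: only (G3) fails.** An active judge eliminated $\hat\sigma_t$ while comparing some pair $(\sigma,\sigma')$.

*Correct this judge to the opposite answer.* The query is valid by Claim A.2. To check (M3), suppose the judge's type is decisive. We show that its answer was wrong.

If $\hat\sigma_t=\sigma$, the judge answered $0$. The source of $\sigma$ has two candidates, so $\hat\sigma_t$ is untrimmed and carries $q_t$. The correct answer is $1$.

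If $\hat\sigma_t=\sigma'$, the judge answered $1$. Suppose this was correct, so that $\sigma$ carries $q_t$. By decisiveness, $\hat\sigma_t$ does not carry $q_t$, so it is trimmed. Thus $o_t=\{h,\bar h\}$ with $B(h)=\{a_t\}$ and $\bar h\notin N(P_t)$. Since $\sigma$ is primary, $q_t$ is a candidate of some clue in $P_t$. By (A2), $q_t\notin B(\bar h)$. Hence $q_t=a_t$, which $\hat\sigma_t$ does carry. This is a contradiction.

Each case preserves the invariants and makes one of the required changes. The update replays at most $m$ rounds and does polynomial additional work. $\square$

## B OMITTED PROOFS FROM SECTION 4

### B.1 PROOF OF LEMMA 4.2

**(A1).** Each candidate of an ordinary clue needs more than $w/3$ votes. There are at most $w$ voters, and at most $2w/3$ in a thin clue. The other clues have exactly one candidate.

**(A2).** A verdict clue is its own neighborhood. For any other clue $h$, let $N(h)$ consist of the verdict clues and all clues with an entry within distance $3w$ of an entry of $h$.

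A candidate is within distance $w$ of each of its voters. Also, $\mathrm{dist}(v,\Delta(v))\le w$ unless $\Delta(v)$ is a verdict. So $N(h)$ contains all the required clues. All entries of clues in $N(h)$ lie within distance $4w^2+3w$ of any fixed entry of $h$. Hence $|N(h)|\le(n2^{O(w^2)})^w$, and $N(h)$ can be listed.

**(A3).** Four reports have at most $8w$ entries in total. The type records:

- the shape of the tuple, and the kind and domain of each clue, including which verdict a verdict clue gives;
- for each entry, its state and the symbols within $10w$ cells of each head;
- for each two entries, whether they are within distance $4w$ and, if so, the offsets between their heads.

There are $n^{O(w)}2^{O(w^3)}$ such records. Candidate sets, their orders and the relations in (A3) are determined by statements of two forms: "$\delta^i(r)$ is the verdict $y$" and "$\delta^i(r)=\delta^j(r')$". Here $r,r'$ are entries and $0\le i,j\le2w$.

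For the fixed machine $M$, the record determines the first $2w$ moves from each entry. This settles the statements of the first form, and those of the second form that involve a verdict. Now suppose neither side is a verdict. If $\mathrm{dist}(r,r')>4w$, the two sides differ. Otherwise, $r$ and $r'$ agree outside $4w$ cells of the heads of $r$, and both runs stay within $6w$ cells of those heads. The record gives the states, relative head positions and tape contents of both entries throughout this range. It therefore determines whether the two sides are equal.

**The episode.** Put $q_t=\Delta^t(u_0)$. Then $q_t=u_{tw}$ for $t<m$, and $q_m=M(x)$. Let $o_0$ be the start report of $x$, and let $o_m$ be the verdict report given by the label.

For $1\le t<m$, consider the block $\tilde u_{(t-1)w+1},\dots,\tilde u_{tw}$, indexed by $[w]$. Join two non-erased entries if they are within distance $2w$. Every connected component has diameter at most $2w^2$, so each component with more than $w/3$ entries is a clue. There are at most two such components, and if there are two, both are thin.

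The correct entries number more than $w/3$. They are pairwise within distance $w$, and they all vote for $q_t$. So the large components form a report with $q_t$ as a candidate.

Finally, for $t=1,\dots,m-1$ in order, obtain $o_t$ by discarding the clues outside $N(o_{t-1})$. By (A2) and induction, the component containing the correct entries is never discarded. Also, $o_m\subseteq N(o_{m-1})$, since the latter contains both verdict clues. $\square$

### B.2 PROOF OF PROPOSITION 4.5

**Part 1.** For $0\le c<2^d$, with binary digits $c_1,\dots,c_d$ listed from the least significant, define
$$L_c=\Big\{z_1z_1z_2z_2\cdots z_dz_d:\ \sum_r z_r2^{r-1}\le c\Big\}.$$
A DFA for $L_c$ stores the position, the last symbol and a bit that starts at $1$. It sends malformed inputs to a sink. On the first copy of $z_r$, it changes the bit from $0$ to $1$ if $z_r<c_r$. On the second copy, it changes the bit from $1$ to $0$ if $z_r>c_r$. It accepts at position $2d$ if the bit is $1$, and it has $O(d)$ states.

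The bit can leave the value $j$ only at a time congruent to $j$ modulo $2$. Display the bit $i\bmod2$ at time $i$, with the other components correct. This trace is $(2,1)$-reliable and independent of $c$.

The languages form a strictly increasing chain. As in Gold's argument, enumerate $L_0$ until the learner guesses $L_0$, then enumerate $L_1$ until it guesses $L_1$, and so on. Each phase ends, because the data so far extend to a valid presentation of the current language. This forces $2^d-1$ changes.

**Part 2.** Modify the DFA of Theorem 4.3 so that, from position $\ell$, it moves to an absorbing accepting or rejecting state. Pad $E(z)$ to length $(\ell+1)^2$, and display at every time the absorbing state that matches the label. Only $\ell+1=\sqrt{|x|}$ entries are wrong, and the trace is computable from the label. The reduction from DNF formulas goes through as before.

**Part 3.** Write the register updates of Theorem 4.3 as $j_r=f_r(j_{r-1},E(z)_r)$ for $1\le r\le\ell$, with $j_0=0$. We store the register as a delay. The input has length $\ell L$, and its symbol at position $p\ge0$ is
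$$\big(\min\{p\bmod L,\,2\},\ E(z)_{\lfloor p/L\rfloor+1}\big).$$
The DFA has states $0,\dots,\ell L$, and two waiting states for each multiple of $L$. It starts at $0$. A state $s$ that is not a multiple of $L$ moves to $s+1$, and state $\ell L$ is absorbing.

In state $s=(r-1)L$, on reading $(j,b)$, let $j'=f_r(j,b)$. If $j'\le j$, the DFA moves to $s+1+j-j'$. Otherwise it spends $j'-j$ steps in waiting states and then enters $s+1$.

By induction, state $(r-1)L$ is entered at time $(r-1)L+j_{r-1}$, where the DFA reads $(j_{r-1},E(z)_r)$. The run ends in state $\ell L-j_\ell$. With $\ell L-2$ as its only accepting state, the DFA computes $\psi(z)$.

Display $0,1,\dots,\ell L$, and cut both sequences just before each state $(r-1)L$ with $2\le r\le\ell$. Corresponding pieces differ by at most two insertions or deletions, and the last pieces by at most four. The display is independent of $\psi$, so the reduction from DNF formulas applies once more. $\square$
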